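\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\gen}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title[Modulated networks with general service requirements]{Gaussian limits for networks of Markov-modulated infinite-server queues with general service requirements}
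\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a Functional Central Limit Theorem for networks of infinite-server queues in which a finite-state Markov chain modulates arrivals, server speeds, service requirements, and routing. Arrivals are accelerated by a factor $n$ and the chain by $n^\alpha$, with $\alpha>0$. The known theorem for such networks needs exponential or phase-type requirements. It is a special case of ours, which allows any distributions on $(0,\infty]$, provided that speeds are strictly positive and the residual requirements of the initial jobs have bounded continuous densities. Three new effects appear. First, the centering needs a correction. The ordinary fluid limit suffices if the distribution functions are $o(x^{1/(2\max\{\alpha,1\})})$ at zero, and this condition cannot be weakened in general. Second, for $\alpha\le1$, atoms can create an additional independent Gaussian noise. Third, convergence is locally uniform if every queue has an atomless requirement or a constant speed; otherwise it holds away from an explicit countable set of times, which cannot in general be dropped.

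\medskip\noindent
{\sc Keywords.} Infinite-server networks $\circ$ Markov modulation $\circ$ general service requirements $\circ$ functional central limit theorem
\end{abstract}

\maketitle

\section{Introduction}
Jobs in a network of infinite-server queues do not hinder each other, and for this reason such networks remain tractable when service times are not exponential. Poisson input leads to Poisson queue lengths \cite{HL}, and heavy traffic leads to Gaussian limits \cite{GW}. The situation changes when the parameters are driven by a background Markov chain, since all jobs then share a source of randomness.

A standard approach to the modulated system is to multiply the arrival rates by $n$ and the transition rates of the background process by $n^\alpha$. For a single queue with exponential requirements, Functional Central Limit Theorems (FCLTs) were obtained in \cite{ABMTD,BDM}. Jansen, Mandjes, De Turck, and Wittevrongel \cite[Th.~4.6]{JMDW} treated networks in which arrivals, speeds, requirements, and routing are all modulated, and found an Ornstein-Uhlenbeck limit. Their theorem is the closest predecessor of ours. It assumes exponential requirements, and extends to phase-type ones by adding queues. Steady-state approximations for Markovian models under this scaling were later given in \cite{APZ}.

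Less is known outside the Markovian setting. Blom {\it et al.}\ \cite{BKMT} prove convergence of finite-dimensional distributions for one queue with general service times and $\alpha>1$. Lu, Pang, and Mandjes \cite{LPM} prove FCLTs for all $\alpha>0$, for one infinite-server queue and for a fork-join system, with the more general Markov additive arrivals. Liu {\it et al.}\ \cite{LHTY} prove a homogenization result for one queue with a rapidly fluctuating arrival rate. In these models the environment acts on a job when it arrives. We are not aware of an FCLT for networks with general requirements in which a fast environment keeps acting on a job, through its speed and its route.

The aim of this paper is to prove such a theorem with no condition on the requirement distributions $F_k$ on $(0,\infty]$. They may be discrete or singular, and need not have moments. We do assume that speeds are strictly positive, and that the residual requirements of the initial jobs have bounded continuous densities. The model of \cite{JMDW}, including its zero rates, is nevertheless a special case. The result, Theorem~\ref{thm:main}, differs from the exponential one in three ways.
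\begin{itemize}
\item[$\circ$] A very short job sees correlated background states on entering and on leaving a queue. The resulting bias can exceed the fluctuations, and we remove it by correcting the fluid model. No correction is needed if $F_k(x)=o(x^\nu)$ as $x\downarrow0$, where $\nu=1/(2\max\{\alpha,1\})$. In a simple two-queue network this condition is also necessary.
\item[$\circ$] An atom of $F_k$ carries the rapid oscillations of the input of queue $k$ to its output, where they are multiplied by the oscillations of the routing probabilities. For $\alpha\le1$ this can add an independent Gaussian noise to the limit. Phase-type approximation misses this noise.
\item[$\circ$] If a queue has both an atom and a modulated speed, convergence to the Gaussian limit can fail at times that are sums of atoms. It holds at all other times.
\end{itemize}

The queue lengths and the background process no longer form a Markov process, so the method of \cite{JMDW} is not available. We condition on the background process and study the mean flows through the network. Their routing error is approximated by a martingale, in the spirit of Gordin \cite{Go}. Its quadratic variation is found by tracing jobs backwards in time and showing that different histories see independent pieces of the environment. Products of a fast process observed at several distant times also occur in Kifer's nonconventional averaging \cite{Ki}. There the times are deterministic and fixed in number, whereas here they depend on the environment, can be close together, and are unbounded in number.

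Section~\ref{sec:model} defines the network. Section~\ref{sec:fluid} introduces the fluid limit and its correction. Section~\ref{sec:limit} states the FCLT and gives examples showing that the three effects occur. All proofs are collected in Section~\ref{sec:proofs}.

\section{Model and preliminaries}\label{sec:model}
We first describe a network with one requirement distribution per queue. We then explain why it covers modulated requirements as well as the model of \cite{JMDW}.

\subsection{Definition of the model}
The background process $J$ is a Markov chain on $\{1,\dots,d\}$ with irreducible generator $\gen$, invariant distribution $\pi$, and any initial distribution. Functions of the background state are column vectors, and $\one$ is the all-ones vector. There are $L\ge1$ queues.

While $J$ is in state $i$, external jobs arrive at queue $k$ at Poisson rate $\lambda_k(i)\ge0$, and every job in queue $k$ is served at speed $\mu_k(i)>0$. On each entry to queue $k$, a job draws an independent requirement from a distribution $F_k$ on $(0,\infty]$. If its service ends while $J$ is in state $i$, it moves to queue $l$ with probability $p_{kl}(i)$, where $l=k$ is allowed. With probability $1-\sum_lp_{kl}(i)$ it leaves. Integrals against $F_k$ are over $(0,\infty)$ unless stated otherwise.

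Let $Q_k(t)$ be the number of jobs in queue $k$. The vector $Q(0)$ is independent of the other primitives. The initial jobs in queue $k$ have independent residual requirements with distribution function $F_k^0(x)=\int_0^xf_k^0(u)\,\dd u$, where $f_k^0$ is bounded and continuous on $[0,\infty)$. Any remaining mass is at infinity.

We choose the unit of work at each queue so that $\pi^\tr\mu_k=1$. When time is measured in work offered at queue $k$, the background process has generator $\gen_k$ and invariant distribution $\pi_k$, given by
\[
\gen_k=\diag(\mu_k)^{-1}\gen,\qquad \pi_k=\diag(\mu_k)\pi .
\]
We set
\[
\Phi_k(y)=e^{y\gen_k}-\one\pi_k^\tr,\qquad D_k=\int_0^\infty\Phi_k(y)\,\dd y,\qquad
\lambda_k^\pi=\pi^\tr\lambda_k,\qquad \bar p_{kl}=\pi_k^\tr p_{kl}.
\]
By irreducibility, $\|\Phi_k(y)\|\le ce^{-\gamma y}$ for some $c,\gamma>0$. The index $0$ refers to ordinary time, so $\mu_0=\one$ and $D=D_0$ is the deviation matrix of $\gen$. Finally, $\Sigma=\diag(\pi)D+D^\tr\diag(\pi)$.

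\subsection{Other types of modulation are covered}
\begin{example}
Suppose that a job entering queue $k$ in state $i$ draws its requirement from $F_{k,i}$, and moves to queue $l$ with probability $p_{kl}(i,j)$ if it finishes in state $j$. Following \cite[Sec.~2.2]{JMDW}, split queue $k$ into queues $(k,i)$. Give these the speed $\mu_k$, the distribution $F_{k,i}$, and
\[
\lambda_{(k,i)}(j)=\ind{i=j}\lambda_k(j),\qquad p_{(k,i)(l,i')}(j)=\ind{i'=j}\,p_{kl}(i,j).
\]
The result is a network of the type defined above. \hfill$\Diamond$
\end{example}

\begin{example}\label{ex:exp}
In \cite{JMDW}, a job jumps from queue $k$ to queue $l\ne k$ at rate $\mu_{kl}(i)\ge0$. Take a constant $\vartheta$ exceeding all total rates and uniformize: let $\mu_k=\one$, let $F_k=F_k^0$ be exponential with rate $\vartheta$, and put $p_{kl}=\mu_{kl}/\vartheta$ and $p_{kk}=\one-\sum_{l\neq k}p_{kl}$. The queue length process is unchanged in law. Perturbations of the rates $\mu_{kl}$ become perturbations of the routing probabilities. \hfill$\Diamond$
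\end{example}

\section{Convergence results: a fluid limit and its correction}\label{sec:fluid}
This section fixes the scaling and constructs the centering. For $\alpha>0$, put
\[
\beta=\max\{1/2,1-\alpha/2\},\qquad \eps=n^{-\alpha},\qquad \delta=n^{\beta-1},\qquad \nu=\frac1{2\max\{\alpha,1\}},
\]
so that $\delta=\max\{n^{-1/2},\eps^{1/2}\}=\eps^\nu$. We abbreviate `uniformly on compact sets' to uoc.

\begin{assumption}\label{as}
The speeds $\mu_k$ and the distributions $F_k$ and $F_k^0$ are as in Section~\ref{sec:model} and do not depend on $n$. The other primitives of the $n$-th network satisfy:
\begin{itemize}
\item[$\circ$] $\delta^{-1}(Q^n(0)/n-\rho(0))$ converges in distribution to a random vector $X(0)$, with $\rho(0)$ constant;
\item[$\circ$] $\delta^{-1}(\lambda_k^n/n-\lambda_k)\to\hat\lambda_k$ and $\delta^{-1}(p_{kl}^n-p_{kl})\to\hat p_{kl}$;
\item[$\circ$] the background process $J^n$ has generator $n^\alpha\gen$.
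\end{itemize}
\end{assumption}

Consider a job that enters queue $k$ in state $i$ with requirement $x$. It finishes in state $j$ with probability $\pi_k(j)+\Phi_k(x/\eps)_{ij}$. Thus the matrix
\[
b_k^n=\int\Phi_k(x/\eps)\,F_k(\dd x)
\]
measures how much the exit state remembers of the entry state. It tends to zero by dominated convergence, but possibly more slowly than $\delta$. We therefore keep it in the fluid equations.

Given matrices $b=(b_1,\dots,b_L)$, consider for $t\ge0$ the system
\begin{equation}\label{eq:fluid}
\begin{split}
A_k(t)&=\diag(\lambda_k)\pi\,t+\sum_l\diag(p_{lk})\big(\pi_lS_l(t)+b_l^\tr A_l(t)\big),\\
S_k(t)&=\rho_k(0)F_k^0(t)+\int\one^\tr A_k(t-x)\,F_k(\dd x).
\end{split}
\end{equation}
The vector $A_k\in\R^d$ records entries to queue $k$, split by background state, and the scalar $S_k$ records completions. All flows and their densities are zero at negative times. Write $(\bar A,\bar S)$ for the solution with $b=0$ and $(\bar A^n,\bar S^n)$ for the solution with $b=b^n$. The fluid limit and the corrected fluid model are
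\[
\rho_k=\rho_k(0)+\one^\tr\bar A_k-\bar S_k,\qquad \rho_k^n=\rho_k(0)+\one^\tr\bar A_k^n-\bar S_k^n .
\]

\begin{lemma}\label{lem:fluid}
Under Assumption~\ref{as}, system \eqref{eq:fluid} has a unique locally bounded solution for $b=0$, and for $b=b^n$ with $n$ large. Moreover, $\rho^n\to\rho$ uoc, and $Q^n/n\to\rho$ uoc in probability.
\end{lemma}

The functions $\one^\tr\bar A_k$ and $\bar S_k$ have densities $a_k$ and $h_k$. We use the versions that solve, for all $t\geq0$,
\begin{equation}\label{eq:dens}
a_k(t)=\lambda_k^\pi+\sum_l\bar p_{lk}h_l(t),\qquad h_k(t)=\rho_k(0)f_k^0(t)+\int a_k(t-x)\,F_k(\dd x).
\end{equation}

\section{Convergence results: a Gaussian limit}\label{sec:limit}
We now turn to the fluctuations
\[
\hat Q^n(t)=n^{1-\beta}\big(Q^n(t)/n-\rho^n(t)\big).
\]
We first isolate three sources of noise and describe their limits, and then state the FCLT.

Let $K^n(t)$ be the unit vector indicating the state $J^n(t)$. Let $A_k^n(t)\in\R^d$ be $1/n$ times the conditional mean, given $J^n$ and $Q^n(0)$, of the number of entries to queue $k$ in $(0,t]$, split by background state. Define $\Theta_k^n(t)\in\R^d$ in the same way for completions, and put $S_k^n=\one^\tr\Theta_k^n$. The three noises are
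\begin{gather*}
G^n(t)=\int_0^t(K^n(s)-\pi)\,\dd s,\qquad E_k^n=\Theta_k^n-\pi_kS_k^n-(b_k^n)^\tr A_k^n,\\
N^n=n^{-1/2}\big(Q^n-\E[Q^n\mid J^n,Q^n(0)]\big).
\end{gather*}
We call $E^n$ the routing noise and $N^n$ the sampling noise.

The limit of $n^{\alpha/2}G^n$ is a Brownian motion $B$ with covariance $\Sigma t$. The limit of $N^n$ is the Gaussian process of an unmodulated network. Let $\zeta(t)$ be the location of an \emph{averaged job}, which stays in queue $k$ for an $F_k$-distributed time and is routed by $\bar p$. Under $\mathbb P_{m,s}$ it arrives at queue $m$ at time $s$. Under $\mathbb P_m$ it starts in queue $m$, with a first sojourn drawn from $F_m^0$. Let $N$ be the centered Gaussian process with
\begin{equation}\label{eq:N}
\begin{split}
\Cov(N_k(t),N_l(t'))={}&\sum_m\rho_m(0)\Cov_m\big(\ind{\zeta(t)=k},\ind{\zeta(t')=l}\big)\\
&+\sum_m\lambda_m^\pi\int_0^{t\wedge t'}\mathbb P_{m,s}\big(\zeta(t)=k,\zeta(t')=l\big)\,\dd s .
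\end{split}
\end{equation}

The limit of $E^n$ depends on the output of a queue on the time scale $\eps$. We describe that output by listing the possible histories of a departing job. A \emph{history} is a sequence $w=(k_1,x_1;\dots;k_m,x_m)$ of $m\ge1$ queues and finite requirements, the most recent visit coming first. Put $|w|=x_1+\dots+x_m$. Let $\cW_k$ be the set of histories with $k_1=k$. The measure $F(\dd w)$ sums over $m$ and $k_2,\dots,k_m$, and integrates against $\prod_jF_{k_j}(\dd x_j)$.

For $j\le m$, the $j$-th \emph{profile} $\varphi_j$ of $w$ is the $\R^d$-valued step function on $[0,x_1+\dots+x_j)$ that takes the values $\mu_{k_1},\dots,\mu_{k_j}$ on successive half-open intervals of lengths $x_1,\dots,x_j$. Different histories may share a profile. To each profile $\varphi$ attach a stationary Markov chain $(\eta_\varphi(v))_{v\in\R}$ with generator $\diag(\mu)^{-1}\gen$, where $\mu$ is the last value of $\varphi$. Chains of different profiles are independent, and only finitely many are used at a time. For $y\in\R$, define
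\begin{equation}\label{eq:offsets}
y_1=y,\qquad i_j=\eta_{\varphi_j}(y_j),\qquad y_{j+1}=\int_0^{y_j}\frac{\mu_{k_{j+1}}(\eta_{\varphi_j}(v))}{\mu_{k_j}(\eta_{\varphi_j}(v))}\,\dd v,
\end{equation}
and give the history the weight
\begin{equation}\label{eq:V}
V_w(t,y)=\frac{\ell_{k_m}(t-|w|,i_m)}{\mu_{k_m}(i_m)}\prod_{j=1}^{m-1}\frac{p_{k_{j+1}k_j}(i_j)\,\mu_{k_{j+1}}(i_j)}{\mu_{k_j}(i_j)}.
\end{equation}
Here $\ell_k(t,i)=\lambda_k(i)+\sum_l\rho_l(0)f_l^0(t)\mu_l(i)p_{lk}(i)$ for $t\ge0$, and $\ell_k(t,i)=0$ for $t<0$. Now set
\begin{align}
\kappa_{kl}(t,y)&=\int_{\cW_k}\int_{\cW_l}\Cov\big(V_w(t,0),V_{w'}(t,y)\big)\,F(\dd w')\,F(\dd w),\notag\\
\Gamma_{kl}(t)&=\int_0^\infty\Big(\kappa_{kl}(t,y)\diag(\pi_k)\Phi_k(y)+\kappa_{kl}(t,-y)\,\Phi_k(y)^\tr\diag(\pi_k)\Big)\dd y.\label{eq:Gamma}
\end{align}
These integrals converge absolutely (Section~\ref{sec:flows}). Let $Z=(Z_1,\dots,Z_L)$ be a continuous centered Gaussian process with independent increments, $\R^d$-valued components, and $\E Z_k(t)Z_l(t)^\tr=\int_0^t\Gamma_{kl}(s)\,\dd s$. Take $X(0)$, $B$, $Z$, and $N$ independent, and put
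\begin{equation}\label{eq:M}
M_k(t)=\big(\diag(\mu_k)-\pi_k\mu_k^\tr\big)\int_0^th_k(s)\,\dd B(s)+Z_k(t).
\end{equation}

\begin{remark}\label{rem:atomless}
Two weights are independent unless the histories share a profile, which forces $x_1+\dots+x_j=x_1'+\dots+x_{j'}'$ for some $j$ and $j'$. If $F_k$ has no finite atom, such pairs form a null set. In that case $Z_k=0$. \hfill$\Diamond$
\end{remark}

The next lemma contains most of the work. Its proof also shows that $Z$ exists and that $N$ has a continuous version.

\begin{lemma}\label{lem:noise}
Under Assumption~\ref{as}, $(\hat Q^n(0),n^{\alpha/2}G^n,n^{\alpha/2}E^n,N^n)$ converges weakly to $(X(0),B,M,N)$, with the J$_1$ topology for the processes.
\end{lemma}

It remains to specify the mode of convergence. Let $\mathcal A$ be the countable set of nonempty finite sums of finite atoms of $F_1,\dots,F_L$, repetitions allowed. Put $\cT=\emptyset$ if each queue has either a constant speed or no finite atom, and $\cT=\mathcal A$ otherwise. We say that functions $u^n$ on $[0,\infty)$ converge to $u$ \emph{off $\cT$} if they are uniformly bounded on compact intervals and $u^n(t_n)\to u(t)$ whenever $t_n\to t\notin\cT$. This implies uniform convergence on compact subsets of $[0,\infty)\setminus\cT$, and convergence in $L^r_{\rm loc}$ for all $r<\infty$.

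\begin{theorem}\label{thm:main}
Let $F_1,\dots,F_L$ be arbitrary distributions on $(0,\infty]$. Let the speeds be strictly positive and the densities $f_k^0$ bounded and continuous, and impose Assumption~\ref{as}. Then there are versions of $\hat Q^n$ and $X$ on one probability space such that, almost surely, $\hat Q^n\to X$ off $\cT$. The limit is
\[
X_k=X_k(0)+\hat A_k-\hat S_k+\ind{\alpha\ge1}N_k ,
\]
where, with $W_k=\ind{\alpha\le1}\mu_k^\tr B$, the pair $(\hat A,\hat S)$ is the unique locally bounded solution of
\begin{align}
\hat A_k(t)&=\pi^\tr\hat\lambda_k\,t+\sum_l\Big(\pi_l^\tr\hat p_{lk}\,\bar S_l(t)+\bar p_{lk}\hat S_l(t)\Big)+\ind{\alpha\le1}\Big(\lambda_k^\tr B(t)+\sum_lp_{lk}^\tr M_l(t)\Big),\label{eq:Ahat}\\
\hat S_k(t)&=X_k(0)F_k^0(t)+h_k(t)W_k(t)+\int_{(0,t]}\big(\hat A_k-a_kW_k\big)(t-x)\,F_k(\dd x).\label{eq:Shat}
\end{align}
Given $X(0)$, the process $X$ is Gaussian. If $\cT=\emptyset$, then $X$ is continuous and $\hat Q^n$ converges weakly to $X$ in the J$_1$ topology.
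\end{theorem}

\begin{corollary}\label{cor:center}
Suppose in addition that $F_k(x)/x^\nu\to c_k\in[0,\infty)$ as $x\downarrow0$, for every $k$. Then Theorem~\ref{thm:main} holds for $n^{1-\beta}(Q^n/n-\rho)$, with the drift
\[
\sum_lc_l\,\bar A_l(t)^\tr\Big(\nu\int_0^\infty y^{\nu-1}\Phi_l(y)\,\dd y\Big)p_{lk}
\]
added to the right-hand side of \eqref{eq:Ahat}. In particular, the limit is unchanged if $F_k(x)=o(x^\nu)$ for all $k$.
\end{corollary}

\begin{remark}
In Example~\ref{ex:exp} we have $\cT=\emptyset$, $c_k=0$, $Z=0$, $W=0$, and $h_k=\vartheta\rho_k$. Eq.~\eqref{eq:Shat} becomes $\hat S_k(t)=\vartheta\int_0^t(X_k(0)+\hat A_k(s)-\hat S_k(s))\,\dd s$, and $N$ is the Ornstein-Uhlenbeck limit of the averaged network. Corollary~\ref{cor:center} then reduces to the FCLT of \cite[Th.~4.6]{JMDW}. \hfill$\Diamond$
\end{remark}

\begin{example}\label{ex:two}
We show that the correction and the process $Z$ are both needed. Let $d=2$, with both transition rates equal to $1/2$. Take two initially empty queues with unit speeds. Let $\lambda_1^n=(2n,0)^\tr$ and $p^n_{12}=(1,0)^\tr$, all other arrival rates and routing probabilities being zero. Let $F_1$ be arbitrary, and let requirements at queue 2 be infinite. Then $\cT=\emptyset$, $\Phi_1(y)=e^{-y}(I-\one\pi^\tr)$, and \eqref{eq:fluid} gives
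\[
\rho_2^n(t)-\rho_2(t)=\frac t2\int e^{-x/\eps}F_1(\dd x)\ge\frac{t}{2e}F_1(\eps).
\]
If centering by $\rho$ also gives the limit $X$, the left-hand side is $o(\eps^\nu)$. Consecutive values of $\eps$ have ratio tending to one, so $F_1(x)=o(x^\nu)$. For this network the condition is thus necessary and sufficient. For a gamma or Weibull distribution with shape below $\nu$, centering by $\rho$ does not even give a tight sequence.

Next, $\kappa_{11}(t,y)=e^{-|y|}\sum_{x\le t}F_1(\{x\})^2$. For $\alpha<1$, Theorem~\ref{thm:main} gives
\[
X_2(t)=\int_0^t\big(F_1(s)+F_1(t-s)\big)\,\dd B_1(s)+p_{12}^\tr Z_1(t),
\]
where $B_1$ is the first coordinate of $B$. Since $\Sigma_{11}=1/2$,
\[
\Var X_2(t)=\frac12\int_0^t\big(F_1(s)+F_1(t-s)\big)^2\dd s+\frac14\sum_{x\le t}F_1(\{x\})^2(t-x).
\]
For requirements equal to $1$ we get $\Var X_2(2)=5/4$. Along any sequence of atomless distributions converging weakly to this one, such as Erlang distributions, the variance tends to $1$. \hfill$\Diamond$
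\end{example}

\begin{example}
The set $\cT$ cannot be omitted. Take one initially empty queue without feedback, with arrival rate $n$, requirements equal to $1$, a nonconstant speed, and $\alpha<1$. Then $X(t)=0$ for $t<1$ and $X(t)=W(t-1)-W(t)$ for $t\ge1$. This process jumps at time $1$, while the jumps of $\hat Q^n$ have size $n^{-\beta}$. So there is no J$_1$ limit. Moreover, in the notation of Section~\ref{sec:flows}, $\E[Q^n(1)\mid J^n]=n(1-\sigma^n(1,1)^+)$. By \eqref{eq:sigma}, $\hat Q^n(1)$ converges to the non-Gaussian variable $-W(1)^+$. \hfill$\Diamond$
\end{example}

\section{Proofs and auxiliary results}\label{sec:proofs}
We begin with facts about the background process and about linear integral equations. We then compute the conditional mean flows, prove Lemma~\ref{lem:noise} in two parts, and deduce the FCLT.

Throughout, $\mu_*\le1\le\mu^*$ are the smallest and largest speeds. The letter $c$ denotes deterministic constants that may depend on the time horizon $T$, but not on $n$. The \emph{clock} of queue $k$ is
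\[
C_k^n(t)=\int_0^t\mu_k(J^n(s))\,\dd s=t+\mu_k^\tr G^n(t).
\]

\subsection{The background process at separated times}
The Dynkin martingale $Y^n(t)=K^n(t)-K^n(0)-\eps^{-1}\int_0^t\gen^\tr K^n(s)\,\dd s$ has predictable quadratic variation $\eps^{-1}\int_0^t\Lambda(J^n(s))\,\dd s$, where
\[
\Lambda(i)=\sum_{j\ne i}\gen_{ij}(e_j-e_i)(e_j-e_i)^\tr,\qquad
\Lambda^\pi:=\sum_i\pi(i)\Lambda(i)=-\diag(\pi)\gen-\gen^\tr\diag(\pi).
\]
From $\gen_kD_k=\one\pi_k^\tr-I$ we obtain, uniformly in time,
\begin{equation}\label{eq:poisson}
\eps D_k^\tr Y^n=\big(\diag(\mu_k)-\pi_k\mu_k^\tr\big)G^n+O(\eps),\qquad \eps D^\tr Y^n=G^n+O(\eps).
\end{equation}

We use the following case of the Martingale Central Limit Theorem (MCLT) \cite[Th.~7.1.4]{EK}. Consider vector martingales starting at zero, whose jumps on each compact interval are bounded by constants tending to zero. Suppose that their predictable covariations are continuous and converge in probability, at each time, to a continuous deterministic function. Then the martingales converge weakly to the continuous Gaussian martingale with that covariation.

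By \eqref{eq:poisson}, $G^n\to0$ in probability. Hence $\eps^{1/2}Y^n$ converges to a Brownian motion $Y$ with covariance $\Lambda^\pi t$, and $\eps^{-1/2}G^n$ converges to $B=D^\tr Y$, where $D^\tr\Lambda^\pi D=\Sigma$. If $v^\tr\Sigma v=0$, then $Dv$ is constant, so that $(\pi^\tr v)\one-v=\gen Dv=0$. Therefore
\begin{equation}\label{eq:posdef}
v^\tr\Sigma v>0\quad\text{whenever }v\ne0\text{ and }\pi^\tr v=0 .
\end{equation}

\begin{lemma}\label{lem:decouple}
For $r=1,\dots,R$, fix $k_r\in\{0,\dots,L\}$ and $x_r\in(0,\infty)$. Let $\tau_r^n$ be a finite stopping time of $J^n$, and define $T_r^n$ by $C_{k_r}^n(T_r^n)=C_{k_r}^n(\tau_r^n)+x_r$. Suppose that $|T_r^n-T_{r'}^n|/\eps\to\infty$ in probability for $r\ne r'$. Put
\begin{equation}\label{eq:window}
\eta_r^n(v)=J^n\big((C_{k_r}^n)^{-1}(C_{k_r}^n(T_r^n)+\eps v)\big).
\end{equation}
Let $\eta_r$ be independent stationary chains with generators $\gen_{k_r}$. Then, for bounded measurable functions $g_r$ of paths on a fixed interval $[-v_0,v_0]$,
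\[
\E\prod_rg_r(\eta_r^n)\to\prod_r\E g_r(\eta_r).
\]
In particular, $(\eta_r^n)_r$ converges weakly to $(\eta_r)_r$ on this interval.
\end{lemma}

\begin{proof}
Write each $g_r$ as its stationary mean plus a centered function, and expand. It suffices to show that $\E\prod_{r\in I}g_r(\eta_r^n)\to0$ for nonempty $I$ and centered $g_r$ with $|g_r|\le1$.

Fix $u>v_0$. For large $n$, the equation $C_{k_r}^n(U_r)=C_{k_r}^n(\tau_r^n)+x_r-\eps u$ defines a stopping time $U_r$, with $0<T_r^n-U_r\le\eps u/\mu_*$. Given the past $\mathcal F_{U_r}$, the process $(\eta_r^n(v))_{v\ge-u}$ is a Markov chain with generator $\gen_{k_r}$. Hence $|\E[g_r(\eta_r^n)\mid\mathcal F_{U_r}]|\le ce^{-\gamma(u-v_0)}$.

Let $\Omega_r$ be the event that $T_{r'}^n+\eps v_0/\mu_*\le U_r$ for all $r'\in I\setminus\{r\}$. These events are disjoint, and by the separation assumption the probability of their union tends to one. The product of $1_{\Omega_r}$ and the factors with $r'\ne r$ is $\mathcal F_{U_r}$-measurable. So the limit superior of $|\E\prod_{r\in I}g_r(\eta_r^n)|$ is at most $cRe^{-\gamma(u-v_0)}$. Let $u\to\infty$.
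\end{proof}

A deterministic positive time is covered by taking $k_r=0$ and $\tau_r^n=0$.

\subsection{The fluid equations and their stability}\label{sec:volterra}
Let $u=(u_1,\dots,u_L)$ consist of locally bounded measurable $\R^d$-valued functions, vanishing at negative times. Given functions $\sigma_l(t,x)\le t-x/\mu^*$, define
\[
(\cL[b,p,\sigma]u)_k(t)=\sum_l\diag(p_{lk})\Big(\pi_l\int\one^\tr u_l(\sigma_l(t,x))\,F_l(\dd x)+b_l^\tr u_l(t)\Big).
\]
In the norm $\sup_{t\le T}e^{-\theta t}\sum_k|u_k(t)|_1$, this operator has norm at most
\[
\sum_l\int e^{-\theta x/\mu^*}F_l(\dd x)+c\sum_l\|b_l\|.
\]
No $F_l$ has mass at zero. We can thus fix $\theta$, independently of $T$, so that the norm is at most $1/2$ for all small $b$. Write $\sigma^0(t,x)=t-x$ and $\cL=\cL[0,p,\sigma^0]$.

After eliminating $S$, system \eqref{eq:fluid} reads $A=\int_0^\cdot g(s)\,\dd s+\cL[b,p,\sigma^0]A$, where
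\[
g_k(t)=\diag(\lambda_k)\pi+\sum_l\diag(p_{lk})\pi_l\,\rho_l(0)f_l^0(t),\qquad t\ge0 .
\]
This gives existence and uniqueness, and the same argument applies to \eqref{eq:Ahat}--\eqref{eq:Shat}. The operator commutes with integration, so $A$ has density $(I-\cL[b,p,\sigma^0])^{-1}g$. Since $b^n\to0$, the density of $\bar A^n$ converges uoc to that of $\bar A$, and $\rho^n\to\rho$ uoc. This proves Lemma~\ref{lem:fluid}, except for the claim about $Q^n/n$, which is settled in Section~\ref{sec:final}.

If $t\notin\mathcal A$, the set $\{x:t-x\in\mathcal A\cup\{0\}\}$ is countable and contains no atom, so it is null for every $F_l$. By dominated convergence, $\cL$ preserves continuity at the points outside $\mathcal A\cup\{0\}$. The Neumann series shows that $a_k$ is continuous at these points. By the definition of $\cT$, we conclude that
\begin{equation}\label{eq:cont}
\text{if $t\notin\cT$ and $\mu_k\ne\one$, then $a_k$ is continuous at $t-x$ for $F_k$-almost all $x$.}
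\end{equation}

\begin{lemma}\label{lem:stab}
Let $\cL^n=\cL[b^n,p^n,\sigma^n]$, where $\sigma_l^n(t,x)\le t-x/\mu^*$, and $\sigma_l^n(t_n,x)\to t-x$ whenever $t_n\to t$. Suppose that $v^n\to v$ off $\cT$, with $v(0)=0$. Then, off $\cT$,
\[
\int v_l^n(\sigma_l^n(\cdot,x))\,F_l(\dd x)\to\int v_l(\cdot-x)\,F_l(\dd x),\qquad (I-\cL^n)^{-1}v^n\to(I-\cL)^{-1}v .
\]
\end{lemma}

\begin{proof}
Since $v(0)=0$ and $0\notin\cT$, we have $v^n(s_n)\to v(s)$ whenever $s_n\to s\in\R\setminus\cT$. If $t\notin\cT$, then $t-x\notin\cT$ for $F_l$-almost all $x$. Dominated convergence gives the first claim. Thus $\cL^nv^n\to\cL v$ off $\cT$, and $\cL v(0)=0$. By induction the same holds for all powers. The Neumann series converge uniformly in $n$, which gives the second claim.
\end{proof}

\subsection{The conditional mean flows}\label{sec:flows}
Recall that $Q^n(0)$ is independent of the other primitives. To prove Lemma~\ref{lem:noise}, it therefore suffices to show that the three noises converge to $(B,M,N)$ along every deterministic sequence $q^n=Q^n(0)/n\to\rho(0)$. Indeed, we can then take a Skorokhod representation of $\hat Q^n(0)$, condition on it, and use dominated convergence. We assume that $q^n$ is deterministic until Section~\ref{sec:final}.

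Put $C_k^n(t)=t$ for $t<0$, and let
\[
\sigma_k^n(t,x)=(C_k^n)^{-1}(C_k^n(t)-x)\le t-x/\mu^*.
\]
This is the entry time of a job that has received work $x$ at time $t$. Let $na_k^n(t)$ be the intensity of entries to queue $k$, given $J^n$. A job that enters at time $s$ with requirement $x$ has residual requirement $r=x-C_k^n(t)+C_k^n(s)$ at time $t$. Changing variables from $s$ to $r$, we find that the mean number of jobs with residual requirement in $\dd r$ is $nz_k^n(t,r)\,\dd r$, where
\[
z_k^n(t,r)=q_k^nf_k^0(C_k^n(t)+r)+\int_{(r,\infty)}\Big(\frac{a_k^n}{\mu_k(J^n)}\Big)\big(\sigma_k^n(t,x-r)\big)\,F_k(\dd x).
\]
Changing variables to the completion time instead, we find that completions have intensity $n\mu_k(J^n(t))z_k^n(t,0)$. Hence
\[
a_k^n(t)=\lambda_k^n(J^n(t))/n+\sum_lp_{lk}^n(J^n(t))\,\mu_l(J^n(t))\,z_l^n(t,0).
\]
Apply these changes of variables to the first, second, and later visits of the jobs, and sum. This shows that the intensities exist, and that for $y\ge0$
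\begin{equation}\label{eq:expansion}
z_k^n(t,\eps y)=q_k^nf_k^0(C_k^n(t)+\eps y)+\int_{\cW_k}V_w^n(t,y)\,F(\dd w).
\end{equation}
To define $V_w^n$, put
\[
t_1=\sigma_{k_1}^n(t,x_1-\eps y),\qquad t_{j+1}=\sigma_{k_{j+1}}^n(t_j,x_{j+1}).
\]
Then $V_w^n(t,y)=0$ if $x_1\le\eps y$ or $t_m<0$. Otherwise it is given by \eqref{eq:V}, with $i_j=J^n(t_j)$, with $p^n$ in place of $p$, and with $\ell_{k_m}(t-|w|,i_m)$ replaced by
\[
\lambda_{k_m}^n(i_m)/n+\sum_lq_l^nf_l^0(C_l^n(t_m))\,\mu_l(i_m)\,p_{lk_m}^n(i_m).
\]

For $t\le T$, both $V_w^n(t,y)$ and $V_w(t,y)$ lie between $0$ and $c^m\ind{x_2+\dots+x_m\le\mu^*T}$. For large $\theta$,
\begin{equation}\label{eq:dom}
\int_{\cW_k}c^m\ind{x_2+\dots+x_m\le\mu^*T}F(\dd w)\le c\,e^{\theta\mu^*T}\sum_{m\ge0}\Big(c\sum_l\int e^{-\theta x}F_l(\dd x)\Big)^m<\infty .
\end{equation}
Thus $z_k^n$, $a_k^n$, and $\kappa_{kl}$ are bounded by deterministic constants for $t\le T$, uniformly in their other arguments.

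\subsection{Proof of convergence of the routing noise}
We first establish a law of large numbers for the residual work densities.

\begin{lemma}\label{lem:two}
For all $i,k,l$ and $t,y,y'\ge0$, we have in probability
\begin{align*}
\int_0^t\ind{J^n(s)=i}\,z_k^n(s,\eps y)\,\dd s&\to\pi(i)\int_0^th_k(s)\,\dd s,\\
\int_0^t\ind{J^n(s)=i}\,z_k^n(s,\eps y)\,z_l^n(s,\eps y')\,\dd s&\to\pi(i)\int_0^t\big(h_k(s)h_l(s)+\kappa_{kl}(s,y'-y)\big)\dd s .
\end{align*}
\end{lemma}

\begin{proof}
\emph{Step 1.} The law of $J^n$ has density at most $1/\min_j\pi(j)$ with respect to the stationary law. So we may take $J^n$ stationary. Extend it to $\R$, and define the clocks at negative times by the same integrals. This does not change $V_w^n$, which vanishes if some $t_j$ is negative. Fix two histories and put
\[
\Psi^n(s)=\ind{J^n(s)=i}V_w^n(s,y)V_{w'}^n(s,y'),\qquad \psi(s)=\pi(i)\,\E\big[V_w(s,y)V_{w'}(s,y')\big].
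\]
In Steps 2--4 we show that $\int_0^t\Psi^n\to\int_0^t\psi$ in $L^2$.

\emph{Step 2.} Consider the epochs $t_j$ started from $s$ with $y=0$. The map $\sigma_k^n$ depends on $k$ only through $\mu_k$, and $\sigma_k^n(\sigma_k^n(s,x),x')=\sigma_k^n(s,x+x')$. So the $j$-th epoch depends on the history only through the profile $\varphi=\varphi_j$. Call it $T_\varphi$. Let $\eta_\varphi^n$ be the process \eqref{eq:window} around $T_\varphi$, in the clock $C_{k_j}^n$.

For general $y$, put $y_j=(C_{k_j}^n(t_j)-C_{k_j}^n(T_{\varphi_j}))/\eps$. Then
\[
y_1=y,\qquad J^n(t_j)=\eta_{\varphi_j}^n(y_j),\qquad \eps y_{j+1}=C_{k_{j+1}}^n(t_j)-C_{k_{j+1}}^n(T_{\varphi_j}).
\]
This is exactly recursion \eqref{eq:offsets}, with $\eta^n$ in place of $\eta$. The $y_j$ are bounded by $y(\mu^*/\mu_*)^m$, and $t_m\to s-|w|$ in probability. For $s\ne|w|$, therefore, $V_w^n(s,y)$ differs by $o_{\mathbb P}(1)$ from the functional \eqref{eq:V} evaluated at the $\eta_\varphi^n$ on a fixed interval. This functional is almost surely continuous at the limiting chains, because $y_j$ is independent of $\eta_{\varphi_j}$ and so is almost surely not one of its jump times.

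\emph{Step 3.} We claim that $|T_\varphi-T_{\varphi'}|/\eps\to\infty$ in probability if $\varphi\ne\varphi'$. Write $|\varphi|$ for the length of the domain of $\varphi$. Since $T_\varphi\to s-|\varphi|$, only the case $|\varphi|=|\varphi'|$ needs proof. With $T_{\varphi_0}=s$, we have
\[
T_{\varphi_j}=T_{\varphi_{j-1}}-x_j+\mu_{k_j}^\tr\big(G^n(T_{\varphi_{j-1}})-G^n(T_{\varphi_j})\big).
\]
Sum over $j$, and use that $\eps^{-1/2}G^n$ converges to a two-sided Brownian motion. It follows that $\eps^{-1/2}(T_\varphi-T_{\varphi'})$ converges to a centered normal variable with variance
\[
\int_0^{|\varphi|}(\varphi(u)-\varphi'(u))^\tr\Sigma\,(\varphi(u)-\varphi'(u))\,\dd u .
\]
The two profiles differ on an interval, and $\pi^\tr\varphi=\pi^\tr\varphi'=1$. By \eqref{eq:posdef} the variance is positive, which proves the claim.

\emph{Step 4.} For almost every $(s,s')\in(0,t)^2$, the time $s$ and its epochs have limits different from those of $s'$ and its epochs. Together with Step 3, this shows that all these times, listed once per profile and starting point, are separated as Lemma~\ref{lem:decouple} requires.

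Reverse time at $t+1$. The reversed process is an irreducible Markov chain with invariant distribution $\pi$, and each of the times has the form required in Lemma~\ref{lem:decouple} for this chain. Reversal commutes with the time change, as the reversed generator of $\gen_k$ is $\diag(\mu_k)^{-1}$ times that of $\gen$. We conclude that $J^n(s)$, $J^n(s')$, and the processes $\eta_\varphi^n$ attached to $s$ and to $s'$ converge jointly to independent limits, with the laws used in Section~\ref{sec:limit}.

By Step 2, $\E\Psi^n(s)\to\psi(s)$ and $\E\Psi^n(s)\Psi^n(s')\to\psi(s)\psi(s')$ almost everywhere. Bounded convergence gives the $L^2$ convergence announced in Step 1. The same argument applies if one or both weights are replaced by the first term of \eqref{eq:expansion}, which tends to $\rho_k(0)f_k^0(s)$.

\emph{Step 5.} By \eqref{eq:dom} we may integrate these limits over $w$ and $w'$. It remains to identify the result. The states $i_j$ in \eqref{eq:offsets} are independent with laws $\pi_{k_j}$, so
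\[
\E V_w(s,y)=\pi^\tr\ell_{k_m}(s-|w|,\cdot)\prod_{j<m}\bar p_{k_{j+1}k_j}.
\]
Iterating \eqref{eq:dens} gives $\rho_k(0)f_k^0(s)+\int_{\cW_k}\E V_w(s,y)\,F(\dd w)=h_k(s)$.

Finally, $y_{j+1}=y_j$ when $\mu_{k_{j+1}}=\mu_{k_j}$. Hence the offset $y_j$ is determined by $y$, the profile $\varphi_j$, and the chains at the jump points of $\varphi_j$, which belong to shorter profiles. Shift each chain by its offset. By induction on the length of the profile, the shifted family has the same law as the original one. By \eqref{eq:offsets}, the shift turns $V_w(s,\cdot)$ into $V_w(s,y+\cdot)$, and likewise for $w'$. So the covariance of $V_w(s,y)$ and $V_{w'}(s,y')$ equals that of $V_w(s,0)$ and $V_{w'}(s,y'-y)$. Its integral is $\kappa_{kl}(s,y'-y)$.
\end{proof}

We now show in three steps that $\eps^{-1/2}(G^n,E^n)$ converges weakly to $(B,M)$.

\emph{Step 1.} Consider a job that enters queue $k$ at time $s$ with requirement $x<\infty$. Let $r(u)$ be its residual requirement at time $u$, and $\tau$ its completion time. We have $r'(u)=-\mu_k(J^n(u))$ and $\diag(\mu_k)\Phi_k'=\gen\Phi_k$. In the product rule the drift terms therefore cancel:
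\[
\dd\big(\Phi_k(r(u)/\eps)^\tr K^n(u)\big)=\Phi_k(r(u)/\eps)^\tr\,\dd Y^n(u),\qquad s<u\le\tau .
\]
Since $\Phi_k(0)^\tr K^n(\tau)=K^n(\tau)-\pi_k$, we get for $t\ge s$ the pathwise identity
\begin{multline*}
\ind{\tau\le t}(K^n(\tau)-\pi_k)-\Phi_k(x/\eps)^\tr K^n(s)\\
=\int_{(s,t\wedge\tau]}\Phi_k(r(u)/\eps)^\tr\,\dd Y^n(u)-\ind{\tau>t}\Phi_k(r(t)/\eps)^\tr K^n(t).
\end{multline*}
Integrate it against $a_k^n(s)\,\dd s\,F_k(\dd x)$ over $s\le t$, and add its integral against $q_k^nf_k^0(x)\,\dd x$ at $s=0$. Fubini's Theorem applies because $Y^n$ has finite variation. With $R_k^n(u)=\int_0^\infty\Phi_k(y)z_k^n(u,\eps y)\,\dd y$, the result is
\[
E_k^n(t)=\eps\int_0^tR_k^n(u)^\tr\,\dd Y^n(u)+\eps R_k^n(0)^\tr K^n(0)-\eps R_k^n(t)^\tr K^n(t).
\]
The process $R_k^n$ is adapted and bounded by $c$ on $[0,T]$. It is left-continuous for $u>0$, since $\eps R_k^n(u)$ is the integral of $\ind{s<u\le\tau}\Phi_k(r(u)/\eps)$ against the measures just used. Hence $\eps^{-1/2}E_k^n=M_k^n+O(\eps^{1/2})$, where
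\[
M_k^n=\eps^{1/2}\int_0^\cdot R_k^n(u)^\tr\,\dd Y^n(u)
\]
is a martingale with jumps of size $O(\eps^{1/2})$.

\emph{Step 2.} The predictable covariations of $M_k^n$ with $\eps^{1/2}Y^n$ and with $M_l^n$ have densities $(R_k^n)^\tr\Lambda(J^n)$ and $(R_k^n)^\tr\Lambda(J^n)R_l^n$. Apply Lemma~\ref{lem:two} and dominated convergence in $y$ and $y'$. The covariations converge in probability to the functions with densities
\[
h_kD_k^\tr\Lambda^\pi\qquad\text{and}\qquad h_kh_lD_k^\tr\Lambda^\pi D_l+\tilde\Gamma_{kl},
\]
where
\[
\tilde\Gamma_{kl}(s)=\int_0^\infty\!\!\int_0^\infty\Phi_k(y)^\tr\Lambda^\pi\Phi_l(y')\,\kappa_{kl}(s,y'-y)\,\dd y\,\dd y'.
\]
By the MCLT, $(\eps^{1/2}Y^n,M^n)$ converges to a continuous Gaussian martingale $(Y,M)$. The processes $Z_k=M_k-\int_0^\cdot h_kD_k^\tr\,\dd Y$ are uncorrelated with $Y$, hence independent of it, and have covariance densities $\tilde\Gamma_{kl}$. By \eqref{eq:poisson}, $B=D^\tr Y$ and $M$ has the form \eqref{eq:M}.

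\emph{Step 3.} We check that $\tilde\Gamma=\Gamma$. If $\mu_k\ne\mu_l$, histories in $\cW_k$ and $\cW_l$ share no profile, and both matrices vanish. If $\mu_k=\mu_l$, then $\diag(\pi)\gen=\diag(\pi_k)\gen_k$ gives
\[
\Phi_k(y)^\tr\Lambda^\pi\Phi_k(y')=-(\partial_y+\partial_{y'})\big[\Phi_k(y)^\tr\diag(\pi_k)\Phi_k(y')\big].
\]
For $r>0$, integration along the half-line $y'-y=r$ yields $\Phi_k(0)^\tr\diag(\pi_k)\Phi_k(r)=\diag(\pi_k)\Phi_k(r)$. The half-line $y-y'=r$ yields the transpose. This is \eqref{eq:Gamma}.

\subsection{Proof of convergence of the sampling noise}
Given $J^n$, the jobs move independently and the external arrivals are Poisson. We use this to complete the proof of Lemma~\ref{lem:noise}.

\emph{Step 1.} The conditional covariance of $N^n$ is given by \eqref{eq:N}, with $q_m^n$ for $\rho_m(0)$, with $\lambda_m^n(J^n(s))/n$ for $\lambda_m^\pi$ inside the integral, and with the conditional law of a job for that of the averaged job. We show that it converges in probability to \eqref{eq:N}.

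Let $t\le t'$, and consider a job arriving at time $t_0=s$. List its visits up to time $t'$ in chronological order as $(k_1,x_1;\dots;k_m,x_m)$, where $x_m=\infty$ is allowed. Its transition times satisfy $C_{k_j}^n(t_j)=C_{k_j}^n(t_{j-1})+x_j$. The arrival term of the covariance is the integral, over $s$ and these lists, of
\[
\frac{\lambda_{k_1}^n(J^n(s))}{n}\prod_{j<m}p_{k_jk_{j+1}}^n(J^n(t_j))\cdot\chi .
\]
Here $\chi$ indicates that $t_{m-1}\le t'<t_m$, that $k_m=l$, and that the visit covering time $t$ is to queue $k$. The integrand is at most $c\ind{x_1+\dots+x_{m-1}\le\mu^*t'}$, which is integrable as in \eqref{eq:dom}.

Fix a list. Each finite $t_j$ converges in probability to $s+x_1+\dots+x_j$. For almost every $s$ these limits differ from $t$ and $t'$, so $\chi$ converges to a constant. For almost every pair $(s,s')$, the limiting times of the two jobs are all distinct. By Lemma~\ref{lem:decouple}, the background states at these times are asymptotically independent, with law $\pi$ at an arrival and law $\pi_{k_j}$ at $t_j$. So the first two moments of the integral over $s$ converge to the value for the averaged job and to its square. Dominated convergence over the lists settles the arrival term.

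For an initial job, $t_0=0$ and the arrival factor is absent. The first requirement $x_1$ has a density on $(0,\infty)$ and takes over the role of $s$. The same argument shows that its one-time and two-time conditional probabilities converge in probability to those under $\mathbb P_m$.

\emph{Step 2.} Each job contributes $O(n^{-1/2})$ to a fixed linear combination of values of $N^n$, and the conditional mean number of jobs involved is $O(n)$. The logarithm of the conditional characteristic function is therefore minus half the conditional variance, plus $O(n^{-1/2})$. By Step 1, the conditional characteristic functions converge in probability to those of $N$. Since $G^n$ and $E^n$ are functions of $J^n$, the finite-dimensional distributions converge jointly, with $N$ independent of $(B,M)$.

\emph{Step 3.} For tightness we use the interpolation argument familiar from empirical processes \cite[Sec.~22]{Bi}. Let $\mathcal C^n$ count either the entries to queue $k$ or the completions there, and put $\xi^n=n^{-1/2}(\mathcal C^n-\E[\mathcal C^n\mid J^n])$. Then $N_k^n$ is the difference of two such processes. By Section~\ref{sec:flows}, $\E[\mathcal C^n\mid J^n]$ has slope at most $cn$ on $[0,T]$.

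Condition on $J^n$ and on the past of a job up to one of its transitions. The probability that the job has at least $r$ further completions before $T$ is at most $e^{\mu^*T}(\max_l\int e^{-x}F_l(\dd x))^r$, which decays geometrically. So the contribution $\chi'$ of one job to an increment of $\mathcal C^n$ satisfies
\[
\E[(\chi')^4\mid J^n]\le c\,\mathbb P(\chi'\ge1\mid J^n)\le c\,\E[\chi'\mid J^n].
\]
The fourth moment formulas for independent sums and for Poisson sums now give
\[
\E|\xi^n(t)-\xi^n(s)|^4\le c\big((t-s)^2+(t-s)/n\big),\qquad s\le t\le T .
\]
Hence the linear interpolation of $\xi^n$ on the grid of mesh $1/n$ has increments with fourth moment at most $c(t-s)^2$. It is tight in $C[0,T]$ by Kolmogorov's criterion. As $\mathcal C^n$ is nondecreasing, $\xi^n$ differs from its interpolation by at most twice the largest grid increment plus $cn^{-1/2}$. The largest grid increment has fourth moment $O(1/n)$. Thus $N^n$ is tight with continuous limit points, and Lemma~\ref{lem:noise} is proved.

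\subsection{Proof of the Gaussian limit}\label{sec:final}
By Lemma~\ref{lem:noise} and Skorokhod's Representation Theorem, we may assume that the convergence in that lemma holds uoc almost surely. The conditional mean flows are functions of $q^n$ and $G^n$, and $\hat Q^n$ is a function of these and of $N^n$. So we can argue path by path. Note that $\eps^{1/2}/\delta\to\ind{\alpha\le1}$ and $n^{-1/2}/\delta\to\ind{\alpha\ge1}$.

\emph{Step 1.} By the dynamics and the definition of $E^n$,
\begin{align*}
A_k^n(t)&=\diag(\lambda_k^n/n)(\pi t+G^n(t))+\sum_l\diag(p_{lk}^n)\big(\pi_lS_l^n(t)+(b_l^n)^\tr A_l^n(t)+E_l^n(t)\big),\\
S_k^n(t)&=q_k^nF_k^0(C_k^n(t))+\int\one^\tr A_k^n(\sigma_k^n(t,x))\,F_k(\dd x).
\end{align*}
Put $\Delta^n=(A^n-\bar A^n)/\delta$ and $\hat S^n=(S^n-\bar S^n)/\delta$. Subtracting \eqref{eq:fluid} gives
\begin{equation}\label{eq:lin}
\Delta^n=v^n+\cL[b^n,p^n,\sigma^n]\Delta^n,\qquad
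\hat S_k^n(t)=u_k^n(t)+\int\one^\tr\Delta_k^n(\sigma_k^n(t,x))\,F_k(\dd x),
\end{equation}
where
\begin{align*}
\delta u_k^n(t)={}&q_k^nF_k^0(C_k^n(t))-\rho_k(0)F_k^0(t)+\int\one^\tr\big(\bar A_k^n(\sigma_k^n(t,x))-\bar A_k^n(t-x)\big)F_k(\dd x),\\
\delta v_k^n(t)={}&\diag(\lambda_k^n/n-\lambda_k)\pi t+\diag(\lambda_k^n/n)G^n(t)+\sum_l\diag(p_{lk}^n)\big(E_l^n(t)+\delta\pi_lu_l^n(t)\big)\\
&+\sum_l\diag(p_{lk}^n-p_{lk})\big(\pi_l\bar S_l^n(t)+(b_l^n)^\tr\bar A_l^n(t)\big).
\end{align*}

\emph{Step 2.} Let $W_k^n=\mu_k^\tr G^n/\delta$, and extend $W_k^n$ and $W_k$ by zero to negative times. Then $W_k^n\to W_k$ uoc, and
\begin{equation}\label{eq:sigma}
\sigma_k^n(t,x)=t-x+\delta\big(W_k^n(t)-W_k^n(\sigma_k^n(t,x))\big).
\end{equation}
In particular, $\sigma^n$ satisfies the conditions of Lemma~\ref{lem:stab}. Since $f_k^0$ is continuous, the terms of $u_k^n$ involving $F_k^0$ converge uoc to $X_k(0)F_k^0+\rho_k(0)f_k^0W_k$.

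If $\mu_k=\one$, the integral in $u_k^n$ is zero, and so is $W_k$. Otherwise, recall that the densities of $\one^\tr\bar A_k^n$ converge uoc to $a_k$. By \eqref{eq:sigma}, the integrand divided by $\delta$ is bounded, uniformly in $n$, $x$, and $t\le T$. If $t_n\to t\notin\cT$, then by \eqref{eq:cont} its value at $t_n$ tends to $a_k(t-x)(W_k(t)-W_k(t-x))$ for $F_k$-almost all $x$. Using \eqref{eq:dens}, we find in both cases that $u_k^n$ converges off $\cT$ to
\[
u_k(t)=X_k(0)F_k^0(t)+h_k(t)W_k(t)-\int(a_kW_k)(t-x)\,F_k(\dd x).
\]

\emph{Step 3.} It follows that $v^n$ converges off $\cT$ to a function $v$ with $v(0)=0$ and
\[
\one^\tr v_k(t)=\pi^\tr\hat\lambda_kt+\sum_l\big(\pi_l^\tr\hat p_{lk}\bar S_l(t)+\bar p_{lk}u_l(t)\big)+\ind{\alpha\le1}\Big(\lambda_k^\tr B(t)+\sum_lp_{lk}^\tr M_l(t)\Big).
\]
Apply Lemma~\ref{lem:stab} to \eqref{eq:lin}. Off $\cT$, we obtain $\Delta^n\to\Delta=(I-\cL)^{-1}v$, and $\hat S_k^n$ converges to the right-hand side of \eqref{eq:Shat} with $\hat A_k=\one^\tr\Delta_k$. Multiplying $\Delta_k=v_k+(\cL\Delta)_k$ by $\one^\tr$ gives \eqref{eq:Ahat}. Finally,
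\[
\hat Q_k^n=\hat Q_k^n(0)+\one^\tr\Delta_k^n-\hat S_k^n+\frac{n^{-1/2}}{\delta}N_k^n,
\]
so $\hat Q^n\to X$ off $\cT$. The Neumann series shows that $X$ is Gaussian given $X(0)$. If $\cT=\emptyset$, the convergence is uoc and the limit is continuous. This proves Theorem~\ref{thm:main}. Since $\hat Q^n$ is locally bounded uniformly in $n$, and $\rho^n\to\rho$ uoc, the last claim of Lemma~\ref{lem:fluid} follows too.

\emph{Step 4.} Under the hypothesis of Corollary~\ref{cor:center}, $F_k(x)\le cx^\nu$ for all $x>0$. Integration by parts and dominated convergence give
\[
\frac{b_k^n}{\delta}=-\int_0^\infty\Phi_k'(y)\frac{F_k(\eps y)}{\eps^\nu}\,\dd y\to c_k\,\nu\int_0^\infty y^{\nu-1}\Phi_k(y)\,\dd y .
\]
By \eqref{eq:fluid}, $(\bar A^n-\bar A)/\delta=(I-\cL)^{-1}g^n$, where $g_k^n=\sum_l\diag(p_{lk})(b_l^n/\delta)^\tr\bar A_l^n$. The functions $g^n$ converge uoc to a continuous limit vanishing at zero, and $\one^\tr g_k^n$ tends to the drift stated in the corollary. Since \eqref{eq:Ahat}--\eqref{eq:Shat} are linear, adding $(\rho^n-\rho)/\delta$ to $\hat Q^n$ adds this drift to \eqref{eq:Ahat}. This proves Corollary~\ref{cor:center}.

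\end{document}
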